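\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\disc}{\mathrm{disc}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Hp}{\tilde{\mathcal{H}}_{r^+}}
\newcommand{\Hm}{\tilde{\mathcal{H}}_{r^-}}
\newcommand{\hD}{\widehat{D}}

\title{On Localized Discrepancy without Uniform Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the generalization bound of Zhang, Long, Wang and Jordan for domain adaptation with the localized $\cH\Delta\cH$-discrepancy. Earlier analyses compare empirical and expected quantities uniformly over a hypothesis space. We show that this is unnecessary: the theorem follows from the triangle inequality and a binomial tail bound, applied once on each domain. The proof is self-contained and uses no symmetrization, growth function or Rademacher complexity. It also gives a stronger result, with explicit constants and with remainder terms that do not involve the VC dimension.
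\end{abstract}

\section{Introduction}

In unsupervised domain adaptation, a classifier is trained with labels from a source distribution and evaluated on a target distribution for which only unlabeled points are available. Discrepancy-based theories \cite{bendavid,mansour} bound its target error by three terms: the source error, a discrepancy between the domains, and the error of the best hypothesis for both domains together.

Zhang \textit{et al.} \cite{zlwj} localized the discrepancy to the hypotheses of source error at most $r$. Their main theorem \cite[Section 5.1]{zlwj} is a finite-sample bound whose remainder improves from a square-root rate toward a linear rate when $r$ and the empirical discrepancy are small. Their route starts from a bound between population quantities. It places the localized space between two empirical spaces, and then estimates the source error and the discrepancy from the samples.\footnote{We describe this route from the main text of \cite{zlwj}. The version available to us omits the appendix.} These steps call for relative deviation bounds that hold uniformly over a class, on both domains. Even the elementary proofs of such bounds \cite{anthony,portier} need a ghost sample, a symmetrization and a count of dichotomies.

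In this paper we apply the triangle inequality to the samples first, and pass to the distributions afterwards. Only two averages then need to be estimated: the source error of the ideal joint hypothesis, and its disagreement with the learned hypothesis on the target. Our contributions are the following.
\begin{itemize}
\item We prove the main theorem of \cite{zlwj}, with the same objective, localized spaces and range of $r$, from two binomial estimates. The whole proof, including that of the binomial inequality, is Appendix~\ref{app:main}.
\item The same proof removes the factors $d\log n$ and $d\log m$ from the remainder. It applies to classes of infinite VC dimension and to all feasible hypotheses at once.
\item We adapt the argument to the localized disparity discrepancy and to super transfer. The main proof does not depend on these extensions.
\end{itemize}
Sections~\ref{sec:pre} and~\ref{sec:loc} fix the notation and recall the discrepancies. Section~\ref{sec:gen} presents the generalization bounds, and Section~\ref{sec:super} treats super transfer. Proofs are collected in the appendices.

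\section{Preliminaries}\label{sec:pre}

Let $P$ and $Q$ be the source and target distributions on $\mathcal X\times\{0,1\}$. We observe two independent i.i.d.\ samples: $n$ labeled points from $P$ and $m$ unlabeled points from $Q$. Their empirical distributions are $P_n$ and $Q_m$. Let $\cH$ be a space of binary classifiers, let $L$ be the 0-1 loss, and write $\err_D(h)=\ex_D L(h(x),y)$. The \emph{ideal joint error} is
\[
\lambda=\min_{h\in\cH}\big(\err_P(h)+\err_Q(h)\big),
\]
and $h^*$ is a fixed minimizer. As usual, the suprema and events below are assumed measurable. For $\delta\in(0,1)$ we set
\[
\alpha=\frac{\ln(2/\delta)}{n},\qquad \beta=\frac{\ln(2/\delta)}{m}.
\]
The only concentration inequality in the main proof is a form of the Chernoff bound due to Okamoto \cite{okamoto}.

\begin{lemma}[\textbf{Binomial Tails}]\label{lem:bin}
Let $\hat p$ be the average of $k$ independent Bernoulli variables of mean $p$, and let $t>0$. Each of the inequalities
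\[
\hat p\le p+2\sqrt{pt}+t,\qquad\qquad p\le \hat p+2\sqrt{\hat p\,t}+t
\]
holds with probability at least $1-e^{-kt}$.
\end{lemma}

\section{Localized Discrepancies}\label{sec:loc}

The two definitions in this section are from \cite{zlwj}, except that we leave the margin $\cE$ as a parameter.

\begin{definition}[\textbf{Discrepancies on a Subspace}]
For $\cG\subset\cH$ and $h\in\cH$, let
\[
\disc_{h,\cG}(P,Q)=\sup_{h'\in\cG}\big(\ex_QL(h,h')-\ex_PL(h,h')\big),\qquad
\disc_{\cG}(P,Q)=\sup_{h\in\cG}\disc_{h,\cG}(P,Q).
\]
For $\cG=\cH_r=\{h\in\cH\mid\err_P(h)\le r\}$, these are the \emph{localized disparity discrepancy} and the \emph{localized $\cH\Delta\cH$-discrepancy}.
\end{definition}

If $r>\lambda$, then $h^*\in\cH_r$. The triangle inequality argument of Ben-David \textit{et al.} \cite{bendavid} therefore gives
\[
\err_Q(h)\le\err_Q(h^*)+\ex_PL(h,h^*)+\disc_{h,\cH_r}(P,Q)\le\err_P(h)+\disc_{h,\cH_r}(P,Q)+\lambda .
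\]
This is the population error bound of \cite[Section 3]{zlwj}. We will use neither this bound nor the space $\cH_r$, and will instead run the same argument on the samples.

\begin{definition}[\textbf{Empirical Localized Spaces}]
For $r>\cE>0$, put
\[
r^-=r-\sqrt{\cE r},\qquad r^+=r+\frac{\cE}{2}\Big(1+\sqrt{1+4r/\cE}\Big),\qquad
\tilde{\cH}_{r^\pm}=\{h\in\cH\mid \err_{P_n}(h)\le r^\pm\}.
\]
We abbreviate the empirical localized discrepancy as $\hD=\disc_{\Hp}(P_n,Q_m)$.
\end{definition}

Note that $r^+\ge r+\sqrt{\cE r}+\cE/2$, and that $\hD\ge0$ whenever $\Hp$ is nonempty. The learning objective of \cite{zlwj} is
\begin{equation}\label{obj}
\min_{h\in\Hm}\{\err_{P_n}(h)\}+\hD .
\end{equation}
For a class of VC dimension $d$, the margin chosen there is\footnote{The confidence term is typeset in \cite{zlwj} as $-\ln\delta/16$, which we read as $-\ln(\delta/16)$.}
\begin{equation}\label{eq:E}
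\cE=\frac4n\Big(d\big(1+4\ln(n/d)\big)+\ln(16/\delta)\Big).
\end{equation}

\section{Simplifying Generalization Bounds with Localized Discrepancies}\label{sec:gen}

We begin with the localized $\cH\Delta\cH$-discrepancy, which is the subject of the main theorem, and then turn to the localized disparity discrepancy.

\subsection{Dimension-Free Bound with Localized $\cH\Delta\cH$-Discrepancy}

\begin{theorem}[\textbf{Dimension-Free Generalization Bound}]\label{thm:main}
Let $\cH$ be any space of binary classifiers. Fix $\cE\ge4\alpha$ and $r>\cE+\lambda$. With probability at least $1-\delta$, every $h\in\Hm$ satisfies
\begin{equation}\label{eq:main}
\err_Q(h)\le\err_{P_n}(h)+\hD+\lambda+\alpha+\beta+2\sqrt{\lambda\alpha}+2\sqrt{(\hD+2r)\beta}.
\end{equation}
\end{theorem}

The main theorem of \cite{zlwj} follows by comparing the remainders term by term. We use the usual conventions $d\ge1$ and $n,m\ge2$.

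\begin{corollary}[\textbf{Generalization Bound of Zhang \textit{et al.}}]\label{cor:zlwj}
Let $\cH$ have VC dimension $d$, let $\cE$ be given by \eqref{eq:E}, and fix $r>\cE+\lambda$. Write $A_k=(d\ln k+\ln(1/\delta))/k$. With probability at least $1-\delta$, every solution $\hat h$ of \eqref{obj} satisfies
\[
\err_Q(\hat h)\le\err_{P_n}(\hat h)+\hD+\lambda+O(A_n)+O(A_m)+O\big(\sqrt{2rA_n}\big)+O\Big(\sqrt{(\hD+2r)A_m}\Big).
\]
Each implied constant can be taken to be $2$.
\end{corollary}

The idea of the proof is as follows. Once the single hypothesis $h^*$ belongs to $\Hp$, the pair $(h,h^*)$ takes part in the supremum that defines $\hD$, so
\[
\ex_{Q_m}L(h,h^*)\le\hD+\err_{P_n}(h)+\err_{P_n}(h^*).
\]
The expected source error of $h$ does not appear, so it never has to be estimated. On the target side, $\Hm$ is determined by the source sample, and the target sample acts as a holdout set for each of its members. Finally, the bound on $\err_Q(h)-\err_{P_n}(h)$ is the same for all $h$. It is thus enough to test the worst member, and no union bound over hypotheses is needed.

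\begin{remark}
With $\cE=4\alpha$, the VC dimension disappears from the objective as well. The capacity of $\cH$ still matters, because a rich class can make $\hD$ large. Theorem~\ref{thm:main} says that $\hD$ already accounts for this capacity. It does not say that $\hD$ is close to $\disc_{\cH_r}(P,Q)$.
\end{remark}

The order of the source term $\sqrt{\lambda/n}$ cannot be improved.

\begin{example}[\textbf{Two Hypotheses}]\label{ex:two}
Let $\mathcal X=\{a,b\}$ and $\cH=\{h_0,h_1\}$, where $h_0=0$ and $h_1=\mathbf 1[x=b]$. Let $P$ give mass $p\in(0,\frac14)$ to $(b,1)$ and the rest to $(a,0)$, and let $Q$ be concentrated on $(b,0)$. Then $\lambda=p$, and $h_1$ solves \eqref{obj}. If $\hat p$ is the frequency of $b$ in the source sample, then $\hD\le1-\hat p$. Hence, for every $m$,
\[
\err_Q(h_1)-\err_{P_n}(h_1)-\hD-\lambda\ge\hat p-p .
\]
By the central limit theorem, the right side exceeds $\sqrt{p(1-p)/n}$ with probability above $0.15$ for large $n$.
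\end{example}

\subsection{Extension to Localized Disparity Discrepancy}

The second objective of \cite{zlwj} minimizes $\mathfrak O(h)=\err_{P_n}(h)+\disc_{h,\Hp}(P_n,Q_m)$ over all of $\cH$. Here the discrepancy varies with $h$ and is fitted to the target sample, so we do use a uniform estimate on the target. The source still needs only one binomial estimate.

\begin{theorem}[\textbf{Bound with Localized Disparity Discrepancy}]\label{thm:disp}
Let $\cH$ have VC dimension $d$. Fix $\cE\ge4\alpha$ and $r>\max(\cE,\lambda)$, and put
\[
\eta=\alpha+2\sqrt{\lambda\alpha},\qquad \tau=\frac8m\big(d\ln(2m+1)+\ln(4/\delta)\big).
\]
With probability at least $1-\delta$, every $h\in\cH$ satisfies
\[
\err_Q(h)\le\mathfrak O(h)+\lambda+2\eta+2\tau+2\sqrt{(\mathfrak O(h)+\lambda)_+\,\tau}.
\]
\end{theorem}

Since $\lambda<r$ and $\tau=O(A_m)$, this contains the bound of \cite[Section 5.2]{zlwj}, with $d$ removed from the source terms. Its proof does not use the independence of the two samples from each other. As $\mathfrak O(h)\le\err_{P_n}(h)+\hD\le r+\hD$ on $\Hm$, Corollary~\ref{cor:zlwj} also holds without that independence, with larger constants.

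\section{Super Transfer without Uniform Convergence}\label{sec:super}

To obtain a faster rate on the source than on the target, Zhang \textit{et al.} \cite[Section 6]{zlwj} boost the discrepancy with an exponent $\gamma\ge1$. Its empirical version is
\[
\hD_\gamma=\sup_{h,h'\in\Hp}\big(\ex_{Q_m}L(h,h')-(\ex_{P_n}L(h,h'))^\gamma\big).
\]
Changing one inequality in the proof of Theorem~\ref{thm:main} covers this case.

\begin{theorem}[\textbf{Bound with Boosted Discrepancy}]\label{thm:boost}
In the setting of Theorem~\ref{thm:main}, let $\gamma\ge1$ and assume $r<\frac12$. With probability at least $1-\delta$, every $h\in\Hm$ satisfies
\[
\err_Q(h)\le\err_{P_n}(h)+\hD_\gamma+\lambda+\Big(\frac{\alpha+2\sqrt{\lambda\alpha}}{1-2r}\Big)^{\gamma}+\beta+2\sqrt{\big(\hD_\gamma+(2r)^\gamma\big)\beta}.
\]
\end{theorem}

This differs from the finite-sample statement in \cite[Section 6]{zlwj} in two ways besides the absence of $d$. First, we keep the assumption $r<\frac12$ of the population bound in that section, and our constant depends on $1-2r$. Second, that statement displays $\hD$ where we have $\hD_\gamma$. We take this to be a misprint, since Example~\ref{ex:two} with $m\to\infty$ rules out the version with $\hD$ for $\gamma>1$.

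\section{Related Work}

\paragraph{Theory for Localized Discrepancies}
The $\cH\Delta\cH$-divergence is studied in \cite{bendavid}, its extension to general losses in \cite{mansour}, and the disparity discrepancy in \cite{zhang19}. The localized discrepancies, the objectives and the form of the bounds considered here are due to \cite{zlwj}. Wang and Mao \cite{wang} carry localization over to $f$-divergences and obtain fast rates through local Rademacher complexities on both domains. We know of no earlier proof of Corollary~\ref{cor:zlwj} that avoids uniform convergence.

\paragraph{Theory for Relative Deviations}
Anthony and Shawe-Taylor \cite{anthony} give the standard proof of Vapnik's relative deviation inequality. Zhivotovskiy and Hanneke \cite{zh} obtain fast rates through shifted empirical processes, and Portier \cite{portier} recently gave an elementary proof of both directions of the inequality using Jensen's inequality. These works simplify or sharpen the uniform estimates, whereas Theorem~\ref{thm:main} does without them. The target estimate in our proof of Theorem~\ref{thm:disp} is the classical symmetrization argument and is not new.

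\paragraph{Error Bounds from Unlabeled Data}
The closest idea that we know is due to K\"a\"ari\"ainen \cite{kaariainen}. For realizable learning on a single domain, he bounds the error of a classifier through its disagreement, on unlabeled data, with the consistent hypotheses, one of which is the true labeling. In our proof $\Hp$ plays the part of the consistent hypotheses and $h^*$ that of the true labeling. Rosenfeld and Garg \cite{rosenfeld} bound the target error of a given classifier by Hoeffding's inequality. They use holdout data and an assumption on a trained critic, and obtain a square-root rate. Our reduction to the worst hypothesis is a tail version of the familiar fact that a sample maximum is biased upward, which is used for confidence bounds in stochastic programming \cite{mak}.

\section{Conclusion}

The generalization bound with the localized $\cH\Delta\cH$-discrepancy needs only one binomial estimate on each domain, provided that the triangle inequality is applied to the samples. This order of steps shortens the proof and removes the VC dimension from the remainder.

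\appendix

\section{Proof of the Main Theorem}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:bin}]
The two claims say that $\sqrt{\hat p}\le\sqrt p+\sqrt t$ and $\sqrt{\hat p}\ge\sqrt p-\sqrt t$. Both are trivial if $p=0$, and the second is trivial if $p\le t$. For $p,q>0$, put $z=\sqrt{q/p}$. Applying $x\le e^{x-1}$ to $1+p(z-1)$ and to $1/z$ gives
\[
\ex\, z^{k(\hat p-q)}=\big(1+p(z-1)\big)^k(1/z)^{kq}\le e^{kp(z-1)+kq(1/z-1)}=e^{-k(\sqrt p-\sqrt q)^2}.
\]
By Markov's inequality, this bounds $\Pr[\hat p\ge q]$ when $q>p$ and $\Pr[\hat p\le q]$ when $q<p$. Take $\sqrt q=\sqrt p\pm\sqrt t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write \eqref{eq:main} as $g(h)\le Z$, where $g(h)=\err_Q(h)-\err_{P_n}(h)$ and $Z$ does not depend on $h$.

\emph{Source.} By Lemma~\ref{lem:bin} and $\err_P(h^*)\le\lambda$, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:src}
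\err_{P_n}(h^*)\le\err_P(h^*)+\alpha+2\sqrt{\lambda\alpha}\le r+\sqrt{\cE r}.
\end{equation}
The second inequality uses $\lambda+\alpha\le r$ and $4\alpha\le\cE$. Fix a source sample satisfying \eqref{eq:src}. Then $h^*\in\Hp$, and both $g$ and $\Hm$ are fixed. We may assume that $\Hm$ is nonempty.

\emph{Target.} Fix $h\in\Hm$. Since $h,h^*\in\Hp$, the definition of $\hD$ and the triangle inequality on $P_n$ give, for every target sample,
\begin{equation}\label{eq:key}
\ex_{Q_m}L(h,h^*)\le\hD+\err_{P_n}(h)+\err_{P_n}(h^*)\le\hD+2r,
\end{equation}
where the last step adds $\err_{P_n}(h)\le r-\sqrt{\cE r}$ to \eqref{eq:src}. The left side is an average of $m$ independent Bernoulli variables of mean $\ex_QL(h,h^*)$. By Lemma~\ref{lem:bin}, then \eqref{eq:key}, then \eqref{eq:src}, with probability at least $1-\delta/2$ over the target sample,
\begin{align*}
\err_Q(h)&\le\err_Q(h^*)+\ex_QL(h,h^*)\\
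&\le\err_Q(h^*)+\hD+\err_{P_n}(h)+\err_{P_n}(h^*)+2\sqrt{(\hD+2r)\beta}+\beta\\
&\le\err_{P_n}(h)+Z.
\end{align*}
Thus $\Pr[Z<g(h)]\le\delta/2$ for each $h\in\Hm$.

\emph{All hypotheses at once.} Choose $h_j\in\Hm$ such that $g(h_j)$ is nondecreasing and tends to $\sup_{\Hm}g$. The events $\{Z<g(h_j)\}$ are nested, so
\[
\Pr\big[\exists h\in\Hm:\ Z<g(h)\big]=\lim_{j\to\infty}\Pr[Z<g(h_j)]\le\delta/2 .
\]
Adding the probability that \eqref{eq:src} fails completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:zlwj}]
If $n<d$, then $2A_n>2\ln2>1$ and the bound is trivial. Otherwise \eqref{eq:E} gives $\cE\ge4\alpha$. Apply Theorem~\ref{thm:main} to $\hat h\in\Hm$, and use $\alpha\le A_n$, $\beta\le A_m$ and $\lambda<r$.
\end{proof}

\section{Proofs of the Extensions}

In both proofs $\eta=\alpha+2\sqrt{\lambda\alpha}$.

\begin{proof}[Proof of Theorem~\ref{thm:disp}]
We use two standard facts. A class of VC dimension $d$ has at most $(k+1)^d$ restrictions to $k$ points \cite{sauer}. For independent uniform signs $\sigma_i$, reals $a_i$ and $s>0$, we have $\Pr[\sum_i\sigma_ia_i>s(\sum_ia_i^2)^{1/2}]\le e^{-s^2/2}$ \cite{hoeffding}.

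We first show that, with probability at least $1-\delta/2$, all functions $f=L(h,h^*)$ with $h\in\cH$ satisfy
\begin{equation}\label{eq:unif}
\sqrt{\ex_Qf}\le\sqrt{\ex_{Q_m}f}+\sqrt\tau .
\end{equation}
Suppose that some $f$ violates \eqref{eq:unif}, and draw an independent copy $Q_m'$ of the target sample. By Lemma~\ref{lem:bin}, with probability at least $1-e^{-m\tau/4}\ge\frac12$ we have $\sqrt{\ex_{Q_m'}f}-\sqrt{\ex_{Q_m}f}>\sqrt\tau/2$. Write $f_i,f_i'$ for the values of $f$ on the two samples. Multiplying by $m$ times the sum of the two square roots gives
\[
\sum_i(f_i'-f_i)>\frac{\sqrt{m\tau}}2\Big(\sum_i(f_i'+f_i)\Big)^{1/2}\ge\frac{\sqrt{m\tau}}2\Big(\sum_i(f_i'-f_i)^2\Big)^{1/2}.
\]
Swapping the $i$-th points of the two samples at random, independently for each $i$, preserves their joint law and attaches a uniform sign to $f_i'-f_i$. The functions $f$ have as many restrictions to the $2m$ points as $\cH$ has. By the two facts above, \eqref{eq:unif} therefore fails for some $f$ with probability at most $2(2m+1)^de^{-m\tau/8}=\delta/2$.

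By Lemma~\ref{lem:bin}, with probability at least $1-\delta/2$ we also have
\[
\err_{P_n}(h^*)\le\err_P(h^*)+\eta\le r+\sqrt{\cE r}+\cE/4\le r^+ .
\]
Then $h^*\in\Hp$, and the triangle inequality on $P_n$ gives $\ex_{Q_m}f\le\mathfrak O(h)+\err_P(h^*)+\eta$ for every $h\in\cH$. In particular,
\[
2\sqrt{\tau\,\ex_{Q_m}f}\le2\sqrt{(\mathfrak O(h)+\lambda)_+\,\tau}+\eta+\tau .
\]
Square \eqref{eq:unif}, substitute these two bounds, and use $\err_Q(h)\le\err_Q(h^*)+\ex_Qf$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boost}]
Fix a source sample satisfying \eqref{eq:src} and let $h\in\Hm$. Put $u=\err_{P_n}(h)+\err_P(h^*)$, so that $u\le2r<1$. The triangle inequality and \eqref{eq:src} bound $\ex_{P_n}L(h,h^*)$ by both $u+\eta$ and $2r$. By convexity of $x^\gamma$,
\[
(u+\eta)^\gamma=\Big(u\cdot1+(1-u)\frac{\eta}{1-u}\Big)^\gamma\le u+\Big(\frac{\eta}{1-2r}\Big)^\gamma .
\]
The two bounds in \eqref{eq:key} can thus be replaced by
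\[
\ex_{Q_m}L(h,h^*)\le\hD_\gamma+u+\Big(\frac{\eta}{1-2r}\Big)^\gamma
\qquad\text{and}\qquad
\ex_{Q_m}L(h,h^*)\le\hD_\gamma+(2r)^\gamma .
\]
Apply Lemma~\ref{lem:bin}, using the first bound in the linear term and the second under the square root. Since $u+\err_Q(h^*)=\err_{P_n}(h)+\lambda$, the claim holds for this $h$ with probability at least $1-\delta/2$ over the target sample. The resulting bound on $g(h)$ does not depend on $h$, so the last step in the proof of Theorem~\ref{thm:main} applies unchanged.
\end{proof}

\end{document}
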